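# Unconstrained linear prediction pays a sharp price for not knowing the confidence level or the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky (2022) showed that unprojected stochastic gradient descent (SGD) on linear predictors competes with near-optimal comparators $u$ of any norm: given $t$ examples with mixing time $\tau$, its excess risk is $O\big((1+\|u\|^2)\sqrt{\tau\ln(t/\delta)/t}\big)$ with probability $1-\delta$. The step size is set using both $\delta$ and $\tau$, whereas a learner given a bound on $\|u\|$ needs neither. This work shows that no learner can drop this tuning, and determines the cost of trying. (a) If $\delta$ is unknown, the optimal dependence on it is $\ln(1/\delta)^{2/3}$ for Lipschitz losses, and plain SGD attains it. (b) If $\tau$ is unknown, the rate survives up to logarithms exactly when $\tau\lesssim t^{2/3}$ for the logistic, hinge and absolute losses, and exactly when $\tau\lesssim t^{3/5}$ for the squared loss. The last threshold drops to $t^{1/2}$ if comparators need not be near-optimal. The lower bounds are univariate, and the upper bounds are dimension-free.

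## 1 Introduction

The starting point is the following guarantee for unprojected SGD with a quadratically-bounded loss (Telgarsky, 2022, Section 3). With probability $1-\delta$,

$$
\frac1t\sum_{i<t}\mathcal R(w_i)-\mathcal R(u)\ \lesssim\ (1+\|u\|^2)\sqrt{\frac{\tau\ln(t/\delta)}{t}},
\qquad\text{using the step size }\ \eta\asymp\frac1{\sqrt{t\tau\ln(t/\delta)}}. \tag{1}
$$

Here $\mathcal R$ is the population risk, and $u$ is a nearly optimal predictor whose norm is unknown to the method. (Definitions are in Section 1.1.)

That paper remarks that its proof technique appears to force this step size. One might hope to do better, since an unknown $\delta$ or $\tau$ is harmless under a norm constraint. Constrained empirical risk minimization uses neither (cf. Lemma 8), and first-order methods can adapt to $\tau$ on bounded domains (Dorfman and Levy, 2022). The question here is whether *any* learner can achieve (1) without this information. The answer has two parts.

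1. **Unknown confidence costs a power of $\ln(1/\delta)$.** For IID data and Lipschitz losses, existing projection-free analyses with a $\delta$-free step size give $\ln(1/\delta)/\sqrt t$ (Liu et al., 2023), whereas (1) gives roughly $\sqrt{\ln(1/\delta)/t}$. In the setting of (1), the optimal exponent is $2/3$.

2. **Unknown mixing time is free up to a threshold, and polynomially expensive beyond it.** The threshold depends on the growth of the loss and on which comparators are allowed. The table lists the largest $\tau_{\max}$ for which one learner attains the rate $\tilde O(\sqrt{\tau/t})$ for all $\tau\le\tau_{\max}$.

| Loss | Norm bound given | Near-optimal comparators, as in (1) | All comparators |
|---|---|---|---|
| logistic, hinge, absolute | $t$ | $t^{2/3}$ | $t^{2/3}$ |
| growth $q\in[1,2]$ | $t$ | $t^{(q+1)/(2q+1)}$ | $t^{2/(q+2)}$ |
| squared | $t$ | $t^{3/5}$ | $t^{1/2}$ |

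The results are organized as follows.

1. **Theorems 1 and 2: unknown $\delta$.** Section 2 gives a lower bound for all learners. One run of SGD matches it up to absolute constants, at all nontrivial confidence levels simultaneously.

2. **Theorems 3 and 4: unknown $\tau$.** Section 3 gives a lower bound on data for which the zero predictor is optimal, and a learner which matches it up to logarithms.

3. **Theorem 6: arbitrary comparators.** Section 4 determines what is lost by dropping near-optimality of $u$.

Section 5 discusses related work and open problems, and the appendices contain the proofs.

### 1.1 Notation

**Loss functions.** A loss $\ell(y,\hat y)\ge0$ has *growth* $q\in[1,2]$ if it is convex in $\hat y$ and, for all $|y|\le1$ and all subgradients $\ell'$,

$$\ell(y,0)\le1,\qquad |\ell'(y,\hat y)|\le(1+|\hat y|)^{q-1}.$$

Up to scaling, $q=1$ gives Lipschitz losses and $q=2$ gives quadratically-bounded losses. All losses below have growth $q$.

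Such a loss is *nondegenerate* if $h:=\ell(1,\cdot)$ is differentiable at $0$ with $h'(0)<0$, and $h(-a)\ge c_0a^q$ for some $c_0>0$ and all $a\ge0$. Examples are the logistic and hinge losses (with $q=1$) and $|y-\hat y|^q/q$.

**Data and risks.** Examples $z_i=(x_i,y_i)$, for $1\le i\le t$ with $t\ge4$, satisfy $\|x_i\|\le1$ and $|y_i|\le1$. All norms are Euclidean. Let $\mathcal F_i$ be generated by $z_1,\dots,z_i$, and trivial for $i\le0$.

For an integer $1\le\tau\le t$, the data is *$\tau$-mixing* towards a distribution $\pi$ on such examples if, almost surely,

$$\mathrm{TV}\big(\mathrm{Law}(z_{i+\tau}\mid\mathcal F_i),\,\pi\big)\le 1/\sqrt t\qquad\text{for all }0\le i\le t-\tau.$$

This is the approximate stationarity assumption behind (1). By averaging, it also holds at every lag larger than $\tau$. Write

$$\pi f:=\mathbb E_{z\sim\pi}f(z),\qquad \ell_z(w):=\ell(y,\langle x,w\rangle),\qquad \mathcal R(w):=\mathbb E_{z\sim\pi}\ell_z(w),\qquad \mathcal E(w):=\mathcal R(w)-\inf\mathcal R.$$

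**Comparators and rates.** Let $b(u):=\max\{1,\|u\|\}$. Call $u$ *admissible* if $\mathcal E(u)\le b(u)^2/\sqrt t$. This includes all minimizers and all comparators allowed in (1).

A *learner* is any possibly randomized map from the data to a predictor $\hat w$. It may know $t$ and $\ell$. It has *rate $\Phi$ at $(\tau,\delta)$* if, for all $\tau$-mixing data and every admissible $u$,

$$\Pr\big[\mathcal E(\hat w)\le b(u)^2\,\Phi\big]\ge1-\delta.$$

The lower bounds use this property only in dimension one, and only for exact minimizers $u$.

**Parameters.** Except in the hypothesis "rate $\lambda$ at $(\tau,1/2)$", take $\delta\le1/16$ and put

$$L:=\ln\frac1\delta,\qquad p:=\frac{\tau L}{t},\qquad \Lambda:=\ln\frac t\delta,\qquad \bar p:=\frac{\tau\Lambda}{t}.$$

Thus (1) is the rate $O(\sqrt{\bar p})$. The constants $c,C>0$, and those hidden by $\lesssim$, may change from line to line. They are absolute, except that in Theorem 3 and the first part of Theorem 6 they may depend on $\ell$.

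## 2 Unknown confidence, an illustrative example, and proof scheme

Suppose first that $\tau$ is known, and that a learner has rate $\lambda$ at constant confidence. Its best possible behavior at higher confidence is given by

$$A:=\max\big\{1,\,(p/\lambda^2)^{1/3}\big\},\qquad \Phi_\lambda:=\lambda A^2+pA^q .$$

**Theorem 1.** *Let $\ell(y,\hat y)=(y-\hat y)_++(\hat y-y)_+^q/q$, which has growth $q$ and is the absolute loss when $q=1$. Suppose a learner has rate $\lambda$ at $(\tau,1/2)$, and $C\lambda^2\le p\le\sqrt\lambda$. Then there is univariate $\tau$-mixing data, with a risk minimizer in $[-1,1]$, on which*

$$\Pr\big[\mathcal E(\hat w)\ge c\,\Phi_\lambda\big]\ge\delta .$$

**Theorem 2.** *Let $\ell$ have growth $q$, let the data be $\tau$-mixing, and let $\lambda\ge9\sqrt{\tau/t}$. Run*

$$w_0=0,\qquad w_i=w_{i-1}-\eta g_i,\qquad g_i\in\partial\ell_{z_i}(w_{i-1}),\qquad \eta=\frac1{\lambda t}.$$

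*For every admissible $u$ and every $\delta$ with $p\le\sqrt\lambda$, with probability at least $1-\delta$,*

$$\frac1t\sum_{i<t}\mathcal E(w_i)\le C\,b(u)^2\,\Phi_\lambda .$$

By convexity, the averaged iterate has rate $C\Phi_\lambda$. The restriction $p\le\sqrt\lambda$ covers the nontrivial range, since $\lambda A^2\ge1$ beyond it.

### 2.1 Illustrative example: the absolute loss on IID data

Take $q=\tau=1$ and $\lambda=9/\sqrt t$. For all $\ln(1/\delta)\le t^{3/4}$, SGD with $\eta=1/(9\sqrt t)$ has rate

$$O\left(\frac{\ln(1/\delta)^{2/3}}{\sqrt t}\right).$$

Conversely, once $\ln(1/\delta)$ exceeds a constant, no learner with rate $O(1/\sqrt t)$ at constant confidence improves on this order. In particular, no learner satisfies (1) for all $\delta$ at once.

### 2.2 Proof sketch: trading norm for risk

1. **A rate forces the learner to move.** If some predictor of norm $B$ improves the risk by much more than $\lambda B^2$, then a learner with rate $\lambda$ must pursue it. It must do the same when an unlucky sample only imitates that improvement.

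2. **Nonnegativity limits the imitation.** For $q=1$, a predictor of norm $B$ and bounded risk has losses in $[0,O(B)]$, so their variance is $O(B)$ rather than $O(B^2)$. With probability $\delta$, the sample can fake an improvement of order $\sqrt{pB}$. Balancing this against $\lambda B^2$ gives $B\asymp A$.

3. **Faster growth cannot fake more.** For $q>1$, the proof splits each loss difference into a part growing linearly in $B$ and a nonnegative remainder. The first part alone controls the norm, through the coupling with projected iterates of Telgarsky (2022). The remainder can be missed on a set of mass $p$, which costs $pA^q$.

## 3 Unknown mixing time, a matching learner, and illustrative examples

In this section the learner is assumed to be accurate only on IID data. The lower bound holds for each nondegenerate loss separately.

**Theorem 3.** *Let $\ell$ be nondegenerate. Suppose a learner has rate $\lambda$ at $(1,1/2)$, and $C\lambda\le p\le1$. Then there is univariate $\tau$-mixing data, for which $0$ minimizes the risk, on which*

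$$\Pr\Big[\mathcal E(\hat w)\ge c\min\big\{1,\ p\,(p/\lambda)^q\big\}\Big]\ge\delta .$$

*With $p/\ln t$ in place of $p$, the data can be a stationary reversible Markov chain on five states.*

The data is IID apart from rare bursts of length $\tau$. The bursts have total mass of order $p$, yet with probability at least $2\delta$ none is observed. They cancel a gradient of size $p$ at the origin. A learner which misses them follows this gradient to norm $p/\lambda$, where the bursts cost $p(p/\lambda)^q$.

### 3.1 A matching learner

Unobserved bursts turn out to be the only polynomial obstruction. Dependence which does appear in the sample can be measured without estimating $\tau$.

Let $n$ be the power of two in $(t/4,t/2]$. Use the first $t-n$ examples for training and the last $n$ for validation. Write $\hat\pi f$ for validation averages and $\widehat{\mathcal R}$ for the validation risk. For $k=1,2,4,\dots,n$, let $\mathcal I_k$ partition the validation indices into intervals of length $k$, and define

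$$\sigma(f):=\frac1n\max_k\Bigg(\sum_{I\in\mathcal I_k}\Big(\sum_{i\in I}\big(f(z_i)-\hat\pi f\big)\Big)^2\Bigg)^{1/2}.$$

The learner takes one parameter $\lambda\ge1/\sqrt t$. Radii $\rho$ range over the powers of two in $[1,t]$.

1. **Candidates.** Let $w_\rho$ minimize the training risk over $\|w\|\le\rho$.

2. **Scores.** Set
$$\hat\lambda:=\lambda+\sup_{\|w\|\le2t}\frac{\sigma(z\mapsto\ell_z(w))}{b(w)^q},\qquad J(\rho):=\widehat{\mathcal R}(w_\rho)+\hat\lambda\rho^2,\qquad J_*:=\min_\rho J(\rho).$$

3. **Cutoff.** Let $\bar\rho$ be the smallest radius with $\min_{\|w\|\le\bar\rho}\widehat{\mathcal R}(w)\le J_*+\hat\lambda\bar\rho^2$. It exists because a minimizer of $J$ qualifies.

4. **Output.** Return $\hat w:=w_{\hat\rho}$, where $\hat\rho$ minimizes $J$ over $\rho\le\bar\rho$.

**Theorem 4.** *For every loss of growth $q$ and every $(\tau,\delta)$, this learner has rate*

$$C\Big[\Lambda^{3/2}\big(\lambda+\sqrt{\bar p}\big)+\bar p\,(\bar p/\lambda)^q\Big]\qquad\text{at }(\tau,\delta).$$

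The cutoff is what yields the correct exponent when $q>1$. It admits a large candidate only if *no* much smaller predictor has comparable validation risk. The analysis can therefore compare against $u$ itself, rather than against a noisy estimate of $u$. This learner serves to show that Theorem 3 is tight; no claim is made that $\hat\lambda$ is efficiently computable.

Say that a sequence of learners, indexed by $t$, *adapts up to $t^\beta$* if it has rate $\mathrm{polylog}(t)\sqrt{\tau/t}$ at $(\tau,1/20)$ for all $\tau\le t^\beta$.

**Corollary 5.** *For a nondegenerate loss and $\beta\in[0,1]$, adaptation up to $t^\beta$ is possible if and only if $\beta\le\frac{q+1}{2q+1}$.*

### 3.2 Illustrative examples

**Logistic loss.** Up to logarithms, the best rate compatible with $1/\sqrt t$ on IID data is $\sqrt{\tau/t}+\tau^2/t^{3/2}$, until this reaches one. At $\tau=t^{3/4}$, tuned SGD still has rate $\tilde O(t^{-1/8})$. Every learner which keeps the IID rate has worst-case excess risk at least $1/\mathrm{polylog}(t)$ there.

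**Squared loss.** The corresponding rate is $\sqrt{\tau/t}+\tau^3/t^2$. It departs from (1) at $\tau=t^{3/5}$ and is trivial at $\tau=t^{2/3}$, where tuned SGD has rate $\tilde O(t^{-1/6})$.

## 4 Final example: arbitrary comparators

Admissibility is a real restriction. Telgarsky (2022, Section 1.1) states that regularized risk minimizers always satisfy it, but this fails for $\mathcal R(w)=|1-\epsilon w|$. At any fixed regularization level, as $\epsilon\to0$, the regularized minimizer tends to $0$ and its excess risk tends to $1$. The next theorem gives the cost of removing the restriction.

**Theorem 6.**

1. *Let $\ell$ be nondegenerate, let a learner have rate $\lambda$ at $(1,1/2)$, and let $p\le1$. For each $B\in[C,c/\sqrt\lambda]$ there is univariate $\tau$-mixing data on which, with probability at least $\delta$,*
$$\mathcal R(\hat w)-\mathcal R(0)\ge c\,pB^q-C\lambda B^2 .$$

2. *Given a loss of growth $q$, $\lambda\ge1/\sqrt t$ and $\delta$, there is a learner, not using $\tau$, such that with probability at least $1-\delta$, for all $u$,*
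$$\mathcal R(\hat w)-\mathcal R(u)\le C\sqrt\Lambda\,\big(\lambda+\sqrt{\bar p}\big)\,b(u)^2+\sup_{B\ge1}\big(C\bar pB^q-\lambda B^2\big)_+ .$$

*Consequently, for a nondegenerate loss, adaptation up to $t^\beta$ with $\mathcal R(\hat w)-\mathcal R(u)$ controlled for all $u$ is possible if and only if $\beta\le\frac2{q+2}$.*

If $\tau$ is known and $\bar p\le1$, then $\lambda=C\sqrt{\bar p}$ removes the supremum. Admissibility therefore matters polynomially only when $\tau$ is unknown.

For the squared loss, the first part gives overfitting in a literal sense. Once $\tau\ge C\sqrt t$, every learner with IID rate $O(1/\sqrt t)$ can be made to suffer risk $\Omega(\tau/\sqrt t)$, although the zero predictor has risk at most $1/2$.

## 5 Further related work and open problems

**Parameter-free optimization.** An unknown comparator norm alone costs only logarithms (Carmon and Hinder, 2022). It becomes expensive when the gradient or noise scale is also unknown (Cutkosky and Boahen, 2017; Attia and Koren, 2024; Carmon and Hinder, 2024; Khaled and Jin, 2024). These are the closest prior lower bounds, and Theorem 3 borrows their idea of a rare, unobserved perturbation. Here the scale of every example is known, and only the duration of the perturbation is hidden. Can a single-pass method with data-dependent step sizes reach the thresholds of Corollary 5?

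**Confidence and horizon.** Devroye et al. (2016) showed that sub-Gaussian mean estimators for heavy-tailed data must in general depend on $\delta$. Theorem 1 exhibits a similar obstruction with bounded data. The cost of not knowing $t$ has been studied for last iterates (Kornowski and Shamir, 2026; Li et al., 2026). Theorem 1 concerns a worst-case loss of each growth; what is the exact dependence on $\delta$ for the logistic loss?

**Model selection.** The statistic $\sigma$ is a version of the blocking method of Flyvbjerg and Petersen (1989). Its use follows sample variance penalization (Maurer and Pontil, 2009), and the cutoff is in the spirit of Lepski (1990). Lawrence et al. (2025) use related validation ideas for parameter-free optimization on IID data.

**Mirror descent and TD.** The lower bounds apply to every learner, but the upper bounds here are Euclidean. Do they extend to general Bregman divergences? Is there a similar threshold for unprojected temporal difference learning (Telgarsky, 2022; Lee and Orabona, 2026)?

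## A Technical preliminaries

For $\rho\ge1$, the growth condition shows that on the ball $\|w\|\le\rho$,

$$\ell_z\text{ is }(1+\rho)^{q-1}\text{-Lipschitz},\qquad 0\le\ell_z\le3\rho^q. \tag{2}$$

The first two lemmas split time into residue classes modulo $\tau$, following Duchi et al. (2012).

**Lemma 7.** *Let $f_1,\dots,f_t$ be random functions with $|f_i|\le M$, where $f_i$ is $\mathcal F_{i-\tau}$-measurable. Let $0<\theta\le1/M$. With probability at least $1-\delta$, for all $j\le t$,*

$$\sum_{i\le j}\big[\pi f_i-f_i(z_i)\big]\le\theta\sum_{i\le j}\pi f_i^2+\frac{6\tau L}{\theta}+3M\sqrt t .$$

*Proof.* For $i\ge\tau$, put $\xi_i:=\pi f_i-f_i(z_i)-\theta\,\pi f_i^2-3M/\sqrt t$. Mixing and the inequality $e^a\le1+a+a^2$ for $|a|\le1$ give $\mathbb E[e^{\theta\xi_i}\mid\mathcal F_{i-\tau}]\le1$.

Let $X_k\ge0$ be the largest partial sum of the $\xi_i$ along residue class $k$. The maximal inequality for nonnegative supermartingales gives $\Pr[\theta X_k\ge a]\le e^{-a}$, so $\mathbb Ee^{\theta X_k/2}\le2$. By Jensen's inequality, $\mathbb E\exp\big(\frac\theta{2\tau}\sum_kX_k\big)\le2$. Hence $\sum_kX_k\le4\tau L/\theta$ with probability at least $1-\delta$. The indices $i<\tau$ contribute at most $2M\tau\le2\tau/\theta$. ∎

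**Lemma 8.** *With probability at least $1-\delta$, for all intervals $I\subseteq\{1,\dots,t\}$ and all $\rho\in[1,2t]$,*

$$\sup_{\|w\|\le\rho}\Big|\sum_{i\in I}\big(\ell_{z_i}(w)-\mathcal R(w)\big)\Big|\le C\rho^q\sqrt{|I|\,\tau\Lambda}.$$

*Proof.* It suffices to treat radii which are powers of two. All union bounds are then over polynomially many events in $t$. By (2), assume $|I|\ge\tau$ and discard the indices $i<\tau$.

Fix a residue class within $I$; it has at most $m:=2|I|/\tau$ indices. Using fresh randomness, maximally couple each of its examples $z_i$, conditionally on $\mathcal F_{i-\tau}$, with some $z_i'\sim\pi$. Within the class the $z_i'$ are IID, and each mismatch has conditional probability at most $1/\sqrt t$. By Azuma's inequality there are at most $m/\sqrt t+C\sqrt{m\Lambda}\lesssim\sqrt{m\Lambda}$ mismatches.

Consider a loss which is $G$-Lipschitz and bounded by $M$ on the ball, and at most $m$ IID examples. With probability $1-\delta'$, the uniform deviation of the sum is at most $C(G\rho+M)\sqrt{m\ln(2/\delta')}$ (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12, applied to $\pm\ell$). By (2), each class thus contributes at most $C\rho^q\sqrt{m\Lambda}$. Sum over the $\tau$ classes. ∎

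The last lemma is an empirical Bernstein inequality whose leading term does not involve $\tau$.

**Lemma 9.** *In the notation of Section 3.1, let $f$ be determined by the training data, with $|f|\le M$. With probability at least $1-\delta$,*

$$|\hat\pi f-\pi f|\le C\Big[\sigma(f)\sqrt\Lambda+M\big(\bar p+1/\sqrt t\big)\Big].$$

*Proof.* The claim is trivial unless $\bar p$ is below a small constant, so assume this. Let $k\le n$ be the power of two in $[\tau,2\tau)$, and let $I_1,I_2,\dots$ be the intervals of $\mathcal I_k$. Put

$$Y_j:=\sum_{i\in I_j}\big(f(z_i)-\pi f\big),\qquad V:=\sum_jY_j^2,\qquad D:=|\hat\pi f-\pi f| .$$

Then $|Y_j|\le2Mk$. Let $\mathcal G_j$ be the history at the end of $I_j$, with $\mathcal G_0$ the training history. For $j\ge2$, mixing gives $|\mathbb E[Y_j\mid\mathcal G_{j-2}]|\le2Mk/\sqrt t$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,

$$\mathbb E\Big[\exp\big(\pm\theta Y_j-\theta^2Y_j^2-2\theta Mk/\sqrt t\big)\,\Big|\,\mathcal G_{j-2}\Big]\le1\qquad\text{for }0<\theta\le\theta_0:=\frac1{4Mk}.$$

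Multiply these inequalities along even $j\ge2$, and separately along odd $j\ge3$. Apply Markov's inequality with a union bound over signs, parities, and $\theta=2^{-l}\theta_0$ for $0\le l\le\lceil\log_2t\rceil$. For all such $\theta$,

$$nD\le\theta V+C\Lambda/\theta+2M\sqrt t+2Mk .$$

Since $V\le4M^2kn$, the value $\sqrt{\Lambda/V}$ is at least $\theta_0/t$. Taking the grid point nearest $\min\{\theta_0,\sqrt{\Lambda/V}\}$ gives

$$nD\lesssim\sqrt{V\Lambda}+Mk\Lambda+M\sqrt t .$$

The triangle inequality gives $\sqrt V\le n\sigma(f)+\sqrt{nk}\,D$, and $k\Lambda/n\le8\bar p$. Therefore

$$D\lesssim\sigma(f)\sqrt\Lambda+D\sqrt{\bar p}+M(\bar p+1/\sqrt t).$$

As $\bar p$ is small, the middle term is absorbed into the left side. ∎

## B Lower bounds

In this appendix every label is $y=1$, so distributions are specified by the law of $x\in[-1,1]$. Recall that $h=\ell(1,\cdot)$. Time is divided into $\lceil t/\tau\rceil\le2t/\tau$ blocks of length $\tau$, the last possibly shorter. If the blocks are independent and every example has marginal $\pi$, then the data is $\tau$-mixing towards $\pi$.

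### B.1 Unknown confidence: Theorem 1

Set $B:=A/16$, $\gamma:=4\lambda B^2$ and $m:=p/32$. The assumptions on $p$ give $B\ge4$, $\gamma\le1/64$ and $p\le1$.

Let $P_\pm$ put mass $(1\pm\gamma)/(B+1)$ on $x=-1$ and the rest on $x=1/B$. Their risks satisfy

$$\mathcal R_\pm(w)=1\pm\gamma w/B\qquad\text{for }w\in[-1,B].$$

Let $\pi$ be $(1-m)P_+$ plus mass $m$ at $x=1$. Consider two processes which make one independent draw per block and repeat it throughout the block. The first draws from $P_-$ and the second from $\pi$.

**Under $P_-$, the learner must move.** Both $h(-w)$ and $h(w/B)$ are nondecreasing for $w\ge B$, so $B$ minimizes $\mathcal R_-$. By convexity, every $w\le B/2$ has excess risk at least $\gamma/2>\lambda B^2$. Thus the event $E:=\{\hat w>B/2\}$ has probability at least $1/2$.

**Under $\pi$, it still moves with probability $\delta$.** Bounding KL divergence by $\chi^2$ divergence,

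$$\mathrm{KL}(P_-\|\pi)=\mathrm{KL}(P_-\|P_+)-\ln(1-m)\le\frac{16\gamma^2}{B}+2m=\frac p8 .$$

The divergence between the two processes is therefore at most $L/4$. By data processing,

$$\frac12\ln\frac1{\Pr_\pi[E]}-\ln2\le\frac L4 .$$

Since $L\ge\ln16$, this gives $\Pr_\pi[E]\ge\delta$.

**Under $\pi$, moving is expensive.** Both $\mathcal R_+$ and $h$ are nonincreasing on $(-\infty,-1]$ and nondecreasing on $[1,\infty)$. So $\mathcal R=(1-m)\mathcal R_++mh$ has a minimizer in $[-1,1]$. On $E$,

$$\mathcal E(\hat w)\ge\mathcal R(B/2)-\mathcal R(1)\ge\frac\gamma8+\frac m2\Big(\frac B4\Big)^q\gtrsim\lambda A^2+pA^q. \qquad∎$$

### B.2 Unknown mixing time: Theorem 3 and the first part of Theorem 6

**An IID problem which forces movement.** The function $G(a):=(3h(a)+h(-a))/4$ is convex, tends to infinity in both directions, and has $G'(0)<0$. Fix a minimizer $a_*>0$, and fix $a_0\in(0,a_*)$ with $\gamma_0:=G(a_0)-G(a_*)>0$. Put $\kappa:=2\max\{1,a_*\}^2/\gamma_0$.

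Given $B>1$ with $\theta:=\kappa\lambda B^2\le1$, let $P$ put mass $3\theta/4$ on $1/B$, mass $\theta/4$ on $-1/B$, and the rest on $0$. Its risk is $\theta G(w/B)$ plus a constant, and is minimized at $a_*B$. Every $w\le a_0B$ has excess risk at least $\theta\gamma_0>\lambda\,b(a_*B)^2$. On IID data from $P$, the learner therefore outputs $\hat w>a_0B$ with probability at least $1/2$.

**Adding bursts.** Let $m:=p/8$, and let $Q$ be a distribution on $\{\pm1\}$. Independently for each block, draw its examples IID from $Q$ with probability $m$, and IID from $P$ otherwise. This data is $\tau$-mixing towards $\pi:=(1-m)P+mQ$.

The probability that no block uses $Q$ is at least $e^{-4mt/\tau}=\sqrt\delta$. Conditionally on that event, the data is IID from $P$. Hence

$$\Pr[\hat w>a_0B]\ge\sqrt\delta/2\ge\delta. \tag{3}$$

**Proof of Theorem 3.** Take

$$B:=\min\Big\{\frac m{\kappa\lambda},\ \frac1{\sqrt{\kappa\lambda}}\Big\}.$$

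As $C\lambda\le p\le1$, this exceeds any required constant. Since $\theta/B\le m$, the distribution $Q$ can be given mean $-(1-m)\theta/(2Bm)\in[-1/2,0]$. Then $\mathbb E_\pi x=0$, and $Q$ puts mass at least $1/4$ on each sign. It follows that

$$\mathcal R(w)-\mathcal R(0)=\mathbb E_\pi\big[h(xw)-h(0)-h'(0)xw\big].$$

The integrand is nonnegative, so $0$ is a minimizer. Keeping only mass $m/4$ at each of $x=\pm1$ shows that every $w>a_0B$ has

$$\mathcal E(w)\ge\frac m4\big(h(w)+h(-w)-2h(0)\big)\ge\frac m4\big(c_0(a_0B)^q-2\big)\gtrsim pB^q .$$

If $p\le\sqrt\lambda$, then $pB^q\gtrsim p(p/\lambda)^q$. Otherwise $pB^q\gtrsim\lambda^{(1-q)/2}\ge1$. Together with (3), this proves the first claim.

For the Markov chain, take $m:=p/(8\ln t)$ and $\nu:=\min\{1,\ln(t)/\tau\}$. Start in regime $Q$ with probability $m$, and in regime $P$ otherwise. At each step, resample the regime from this same law with probability $\nu$, and then draw a fresh example from the current regime.

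The example reveals the regime, so this is a stationary reversible chain on $\{0,\pm1/B,\pm1\}$. It is $\tau$-mixing because $(1-\nu)^\tau\le1/t$. It avoids $Q$ with probability at least $e^{-2m(1+\nu t)}\ge\sqrt\delta$. Thus (3) holds, and the rest of the argument is unchanged. ∎

**Proof of the first part of Theorem 6.** Let $Q$ be the point mass at $-1$. Since $G\ge0$ and $G(0)=h(0)\le1$, every $w>a_0B$ satisfies

$$\mathcal R(w)-\mathcal R(0)\ge m\big(c_0(a_0B)^q-1\big)-\theta\ge c\,pB^q-\kappa\lambda B^2 .$$

Now apply (3). ∎

## C Upper bounds

### C.1 SGD with a confidence-free step size: Theorem 2

Write $b:=b(u)$ and $B:=KbA$, for a large absolute constant $K$. Until $K$ is fixed, constants do not depend on it. The definition of $A$ and the condition $p\le\sqrt\lambda$ give

$$pA\le\lambda A^2,\qquad \sqrt{pA}\le\lambda A^2. \tag{4}$$

**Coupling.** As in Telgarsky (2022), let $(v_i)$ be SGD with the same data and subgradient selection, projected onto $S:=\{w:\|w-u\|\le B\}$. Set $v_i:=0$ for $i\le0$. Define the $\mathcal F_{i-\tau}$-measurable function

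$$f_i(z):=\ell_z(v_{i-\tau})-\ell_z(u).$$

Losses are $3B$-Lipschitz on $S$, so

$$|\ell_z(v_{i-1})-\ell_z(v_{i-\tau})|\le9\eta(\tau-1)B^2. \tag{5}$$

Suppose $w_i=v_i$ for all $i<j$. Expanding $\|w_i-u\|^2$, using convexity and (5), and summing gives

$$\|w_j-u\|^2+2\eta\sum_{i\le j}f_i(z_i)\le b^2+18\eta^2t\tau B^2\le b^2+\frac{B^2}4. \tag{6}$$

**Splitting the loss.** Let $u_i:=u+\frac bB(v_{i-\tau}-u)$, so that $\|u_i-u\|\le b$. Define

$$a_i(z):=\max\Big\{\frac Bb\big(\ell_z(u_i)-\ell_z(u)\big),\ -\ell_z(u)\Big\}.$$

Convexity and nonnegativity give $a_i\le f_i$. By (2), $|a_i|\le M:=3bB$. Admissibility gives

$$\pi a_i\ge-\frac Bb\,\mathcal E(u)\ge-\frac{bB}{\sqrt t}. \tag{7}$$

Also $|a_i(z)|\le a_i(z)+2\ell_z(u)$ and $\mathcal R(u)\le1+\mathcal E(u)\le2b^2$, whence

$$\pi a_i^2\le M(\pi a_i+4b^2).$$

Apply Lemma 7 to $(a_i)$ with failure probability $\delta/2$ and $\theta=\gamma/M$, where $\gamma:=\min\{1/2,\sqrt{pA}\}$. Use (7) to replace the resulting coefficient $1-\gamma$ by $1/2$. For all $j\le t$,

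$$\sum_{i\le j}a_i(z_i)\ge\frac12\sum_{i\le j}\pi a_i-Ct\Big(\gamma b^2+\frac{p\,bB}\gamma+\frac{bB}{\sqrt t}\Big).$$

By (4) and $\lambda\ge1/\sqrt t$, each term in parentheses is at most $2\lambda B^2/K$. Since $t\lambda=1/\eta$,

$$\sum_{i\le j}a_i(z_i)\ge\frac12\sum_{i\le j}\pi a_i-\frac{CB^2}{K\eta}. \tag{8}$$

**Induction.** Combining (6), (7), (8) and $a_i\le f_i$ gives

$$\|w_j-u\|^2\le b^2+\frac{B^2}4+\frac{CB^2}K<B^2$$

for $K$ large. Fix such a $K$. The projection is inactive, so $w_j=v_j$. By induction the two sequences agree through time $t$.

**Risk.** The remainder $r_i:=f_i-a_i$ satisfies $0\le r_i(z)\le\ell_z(v_{i-\tau})\le12B^q$. Lemma 7 with $\theta=1/(24B^q)$ gives, except with probability $\delta/2$,

$$\sum_{i\le t}r_i(z_i)\ge\frac12\sum_{i\le t}\pi r_i-CtB^q\big(p+1/\sqrt t\big).$$

Add this to (8), and use $\sum_{i\le t}f_i(z_i)\le B^2/\eta$ from (6). The result is

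$$\frac1t\sum_{i\le t}\pi f_i\lesssim\lambda B^2+pB^q .$$

Finally, (5) and admissibility give

$$\mathcal E(w_{i-1})\le\pi f_i+9\eta\tau B^2+b^2/\sqrt t\le\pi f_i+2\lambda B^2 .$$

Substituting $B=KbA$ completes the proof. ∎

### C.2 Adapting to the mixing time: Theorem 4

The proof uses only that $b\ge\max\{1,\|u\|\}$ and $\mathcal E(u)\le b^2/\sqrt t$, starting from $b=b(u)$. If $b>t^{1/4}$, replace $(u,b)$ by $(0,t^{1/4})$, which is allowed since $\mathcal E(0)\le1$. Then round $b$ up to a power of two, so that it is one of the radii. For each radius $\rho>b$, set

$$u_\rho:=u+\frac b\rho(w_\rho-u),\qquad\text{so that }\|u_\rho\|\le2b .$$

**Concentration.** Work on the event of Lemma 8, together with the events of Lemma 9 for the losses of $u$, all $w_\rho$ and all $u_\rho$. These are $O(\ln t)$ predictors determined by the training data, so the union bound changes only constants. Each such predictor $w$ satisfies

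$$|\widehat{\mathcal R}(w)-\mathcal R(w)|\lesssim b(w)^qD,\qquad D:=\hat\lambda\sqrt\Lambda+\bar p. \tag{9}$$

The sums of squares defining $\sigma(f)$ can only increase if $\hat\pi f$ is replaced by $\pi f$. Lemma 8 therefore gives

$$\hat\lambda\lesssim\lambda+\sqrt{\bar p}. \tag{10}$$

Applied to the training and validation intervals, it also gives

$$\widehat{\mathcal R}(w_\rho)\le\min_{\|w\|\le\rho}\widehat{\mathcal R}(w)+C\rho^q\sqrt{\bar p}. \tag{11}$$

**The cutoff is small.** For $\rho\le b$, (9) gives

$$\widehat{\mathcal R}(u)-\widehat{\mathcal R}(w_\rho)\le\mathcal E(u)+Cb^2D\lesssim b^2D .$$

For $\rho>b$, convexity of $\widehat{\mathcal R}$ and the same estimate at $u_\rho$ give

$$\widehat{\mathcal R}(u)-\widehat{\mathcal R}(w_\rho)\le\frac\rho b\big(\widehat{\mathcal R}(u)-\widehat{\mathcal R}(u_\rho)\big)\le C\rho\,bD .$$

Subtract $\hat\lambda\rho^2$ and maximize over $\rho$. Since $D\ge\hat\lambda$,

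$$\widehat{\mathcal R}(u)\le J_*+Cb^2D^2/\hat\lambda .$$

So $u$ witnesses the cutoff condition at every radius $\rho\ge CbD/\hat\lambda$, and

$$\hat\rho\le\bar\rho\lesssim bD/\hat\lambda. \tag{12}$$

If no radius is that large, (12) holds trivially.

**The validation risk is small.** Put $\Delta:=b^2(\lambda+\sqrt{\bar p})$. By (10) and (11), $J(b)\le\widehat{\mathcal R}(u)+C\Delta$. If $\bar\rho\ge b$, then $J(\hat\rho)\le J(b)$. If $\bar\rho<b$, then (10), (11) and the cutoff condition give

$$J(\hat\rho)\le J(\bar\rho)\le J_*+C\Delta\le J(b)+C\Delta .$$

In both cases $\widehat{\mathcal R}(\hat w)\le\widehat{\mathcal R}(u)+C\Delta$.

**The population risk is small.** By (9) and (12),

$$\mathcal E(\hat w)\lesssim\Delta+b^2D\,(D/\hat\lambda)^q .$$

If $\bar p\le\hat\lambda\sqrt\Lambda$, then $D(D/\hat\lambda)^q\lesssim\hat\lambda\Lambda^{3/2}$. Otherwise $D\le2\bar p$, and $D(D/\hat\lambda)^q\lesssim\bar p(\bar p/\lambda)^q$. Now apply (10). ∎

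### C.3 Arbitrary comparators: the second part of Theorem 6

Keep the candidates and $\hat\lambda$ from Section 3.1. Work on the event of Lemma 8 and the events of Lemma 9 for the candidates. As in (9), there is an absolute constant $C_1$ with

$$\mathcal R(w_\rho)\le\widehat{\mathcal R}(w_\rho)+C_1\rho^q\big(\hat\lambda\sqrt\Lambda+\bar p\big).$$

Output the candidate $w_{\hat\rho}$ minimizing $J'(\rho):=\widehat{\mathcal R}(w_\rho)+(C_1+1)\sqrt\Lambda\,\hat\lambda\rho^2$. Then

$$\mathcal R(\hat w)\le J'(\hat\rho)+C_1\bar p\,\hat\rho^q-\lambda\hat\rho^2 .$$

If $b(u)\le t^{1/4}$, let $b$ be the radius in $[b(u),2b(u))$. Lemma 8, (10) and (11) give

$$J'(\hat\rho)\le J'(b)\le\mathcal R(u)+C\sqrt\Lambda\,(\lambda+\sqrt{\bar p})\,b^2 .$$

If $b(u)>t^{1/4}$, compare with $0$ instead, using $\mathcal R(0)\le1\le\mathcal R(u)+\lambda b(u)^2$. ∎

### C.4 The thresholds: Corollary 5 and the conclusion of Theorem 6

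In both cases, an adapting learner has rate $\lambda=\mathrm{polylog}(t)/\sqrt t$ at $(1,1/2)$. For impossibility it suffices to take $\delta=1/16$ and $\tau=\lfloor t^\beta\rfloor$, with $\beta<1$ above the threshold.

**Admissible comparators.** Up to logarithms,

$$\frac{p(p/\lambda)^q}{\sqrt{\tau/t}}=\Big(\frac{\tau^{2q+1}}{t^{q+1}}\Big)^{1/2}.$$

At or below the threshold this ratio is at most one, so Theorem 4 with $\lambda=1/\sqrt t$ gives adaptation. Above the threshold, both this ratio and $\sqrt{t/\tau}$ are positive powers of $t$, and $p\ge C\lambda$ for large $t$. Theorem 3 then rules out adaptation.

**All comparators.** Suppose $\beta\le2/(q+2)$, and use the second part of Theorem 6 with $\lambda=C\Lambda/\sqrt t$. For $q=2$ the supremum vanishes. For fixed $q<2$ it is

$$O\big(\bar p^{2/(2-q)}\lambda^{-q/(2-q)}\big)=\tilde O\big(\sqrt{\tau/t}\big).$$

Suppose instead that $\zeta:=(\beta(q+2)-2)/4>0$. Use the first part of Theorem 6 with $B=\tau^{1/4}t^\epsilon$, where $0<2\epsilon<\min\{\zeta,(1-\beta)/2\}$. Then

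$$\lambda B^2=\tilde O\big(t^{2\epsilon}\sqrt{\tau/t}\big)\to0,\qquad pB^q\gtrsim t^\zeta\sqrt{\tau/t}.$$

For large $t$, this $B$ is in the allowed range. With probability at least $1/16$, the risk of the learner exceeds that of $u=0$ by $\Omega\big(t^\zeta\sqrt{\tau/t}\big)$, which rules out adaptation. ∎
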